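\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{dff}{Definition}

\newcommand\K{\mathbf{K}}\newcommand\D{\mathbf{D}}\newcommand\I{\mathbf{I}}
\newcommand\ch{\mathcal{H}}\newcommand\E{\mathbb{E}}\newcommand\Z{\mathbb{Z}}
\newcommand\R{\mathbb{R}}\newcommand\CC{\mathbb{C}}\newcommand\TT{\mathbb{T}}
\newcommand\IS{\Sigma^\infty}\newcommand\one{\mathbf{1}}
\newcommand\eps{\varepsilon}

\title{Outlier-Free Orbits, Chaos, and the Independence Postulate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Epstein proved that aperiodic dynamics with finite information about the halting
sequence produce outliers from almost every starting state. We show that the
exceptions can carry all the entropy of the system. If a Lipschitz map has a
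horseshoe, then after an explicit random smooth change of coordinates it almost
surely has invariant sets, of entropy arbitrarily close to that of the horseshoe,
on which the randomness deficiency for Lebesgue measure is bounded. This gives a
smooth area-preserving Anosov map, with finite information about the halting
sequence, whose outlier-free states have full Hausdorff dimension. We prove the
analogous result for the shift on Cantor space. We also show that every planar set
of positive area contains an infinite orbit of a complex quadratic polynomial.
\end{abstract}

\section{Introduction}

Algorithmic information theory scores how far an observation departs from a
probabilistic model by its randomness deficiency. For the uniform measure
$\lambda$ on infinite binary sequences, the deficiency of $\alpha$ is
$\D(\alpha)=\sup_n\big(n-\K(\alpha[0,n))\big)$, where $\K$ is prefix complexity.
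There is a similar score for Lebesgue measure on the torus $\TT^d$. Outliers are
states with a large score. We call a state $\alpha$ \emph{outlier-free} for a map
$\delta$ if its orbit is infinite and $\sup_n\D(\delta^n\alpha)<\infty$.

Epstein showed that outliers are forced in sampling \cite{Eps21}, in ergodic
systems \cite{Eps22a}, and in continuous time \cite{Eps23}. The main theorem of
\cite{Eps22b} covers aperiodic dynamics on Cantor space that may be uncomputable.
If the map and the starting distribution have finite mutual information with the
halting sequence $\ch$, then almost every orbit contains ever larger outliers.
Levin's Independence Postulate \cite{Lev84,Lev13} says that physical objects have
little information about $\ch$, and in \cite{Eps22b} it is offered as the reason
that outliers are seen in nature.

This leaves open how much of the explanation needs the postulate. Outliers might
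be forced along \emph{every} infinite orbit by any law of motion that is smooth, or
mixing, or independent of $\ch$. There is evidence for this. By an argument of
Ku\v{c}era \cite{Kuc85,BDHMS12}, a computable ergodic map that preserves $\lambda$
has no outlier-free state at all.

We show that all three conditions together do not suffice, and that the failure is
typical for chaotic systems. Let $\sigma$ be the shift. Let $\omega$ assign a bit to
every finite string, and let $\Phi_\omega$ be the isometry of Cantor space that
flips the bit following a prefix $x$ when $\omega(x)=1$.\\

\noindent\textbf{Theorem.} \textit{Let $\omega$ be Martin-L\"of random and
$\delta=\Phi_\omega\sigma\Phi_\omega^{-1}$. For every $q<1$ there is a compact
$\delta$-invariant set of entropy at least $q$ on which $\D$ is bounded. The
outlier-free states of $\delta$ have Hausdorff dimension $1$.}\\

For almost every $\omega$ the system $(\lambda,\delta)$ satisfies the hypotheses of
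Epstein's theorem. So the null set which that theorem discards can have full
dimension. Our main result is that the same thing happens in smooth dynamics. In
Section \ref{sec:smooth} we define a random $C^\infty$ diffeomorphism $\Phi_\omega$
of $\TT^d$. It is a composition of independent small bumps, it preserves volume
when $d\geq2$, and its distribution does not depend on the map below.\\

\noindent\textbf{Theorem.} \textit{Let $f$ be a Lipschitz map of a compact subset
of $\TT^d$ into itself, with a horseshoe of entropy $h$ (Definition
\ref{def:horseshoe}). For almost every $\omega$ and every $q<h$, the map
$\Phi_\omega f\Phi_\omega^{-1}$ has a compact invariant set of entropy at least $q$
on which $\D$ is bounded.}\\

For Arnold's cat map this yields a $C^\infty$ area-preserving Anosov
diffeomorphism, with finite information about $\ch$, whose outlier-free states have
Hausdorff dimension $2$. The cat map itself has none. Our last result shows that a
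polynomial law does not force outliers either.\\

\noindent\textbf{Theorem.} \textit{Every measurable set of positive area in $\CC$
contains an infinite orbit of a monic quadratic polynomial. In particular, some
quadratic polynomial has an outlier-free state.}\\

The first two theorems rest on a statement with no computability in it. For any
open set of small enough measure, the randomly conjugated system probably has an
invariant set of nearly full entropy that misses it (Theorems \ref{thr:cantor} and
\ref{thr:smooth}). The closest earlier results need the avoided set to be
\emph{exponentially} thin. Dolgopyat \cite{Dol97} showed, for several classes of
uniformly hyperbolic systems, that a set of sufficiently small dimension or entropy
is avoided by a set of orbits of full dimension or entropy. Campos and Gelfert
\cite{CG18} proved such results for nonuniformly hyperbolic surface
diffeomorphisms. In algorithmic information theory the counterpart is Levin's lemma
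\cite{DLS08,RU06}: for $\theta<1$, one can avoid $2^{\theta n}$ forbidden words of
every large length $n$. For a fixed map these results cannot reach sets that are
small only in measure. Levin's lemma is false for sequences of complexity rate
$\theta=1$, and there are holes of arbitrarily small measure that trap essentially
every orbit \cite{CHS17}. We reach this endpoint for typical coordinates.

The proof reveals the random map one range of scales at a time. At each stage we
keep a measure on symbolic orbits, and reweight it by the change in each state's
chance of missing the open set. Two properties must survive the reweighting: no
pattern may become too likely, and distant parts of an orbit must stay independent.
A high moment estimate gives the first. A signed second moment estimate gives a
spectral gap, which restores the second. Reweighting by a martingale and comparing
independent copies of a path are familiar from directed polymers \cite{Bol89}, and
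our hypotheses resemble those of the spatially independent martingales of
\cite{SS18}. The induction is in Section \ref{sec:measures}, and it is applied in
Sections \ref{sec:cantor} and \ref{sec:smooth}. Section \ref{sec:quad} can be read
on its own. Section \ref{sec:ip} returns to the Independence Postulate.

\section{Conventions}

Logarithms and entropies are in base $2$. We write $\Sigma=\{0,1\}$, $\IS$ for the
one-sided sequences, and $\TT^d=\R^d/\Z^d$ with the maximum metric. Two sequences
in $\IS$ with longest common prefix of length $n$ are at distance $2^{-n}$. The
uniform measure on either space is $\lambda$. The indicator of a statement $S$ is
$[S]$.

For $x\in\TT^d$, let $\D(x)$ be the supremum of $-\log\lambda(B)-\K(B)$ over open
rational boxes $B\ni x$. On both spaces, put $U_c=\{\D>c\}$. We use only two
standard facts. The sets $U_c$ are effectively open, uniformly in $c$, with
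$\lambda(U_c)\leq2^{-c}$. And $\D=\infty$ on every effectively closed null set.
These give the observation from the introduction. If $f$ is computable, ergodic and
preserves $\lambda$, the points whose orbits miss $U_c$ form an effectively closed
null set. That set lies inside $U_c$, so it is empty.

For a finite alphabet $A$, the shift on $A^\Z$ is $(\sigma y)_i=y_{i+1}$. A subshift
$X$ is a closed set with $\sigma X=X$, and $h(X)$ is its topological entropy. A
cylinder is a set defined by fixing finitely many coordinates. Elements of $\Z$ are
called sites. For finite $T\subset\Z$, the restriction of $y$ to $T$ is $y_T$, and
$r(T)$ is the number of components (maximal intervals) of $T$. We write $y[a,b)$
for $y_a\dots y_{b-1}$.

\section{Measures on Sequences}
\label{sec:measures}

Fix an alphabet $A$ with $M\geq2$ letters. For an even integer $L_0$, put
$$L_{j+1}=L_j^4,\qquad m_j=\lceil\log L_j\rceil^2,\qquad \eps_j=2^{-m_j}.$$
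In the applications, $\kappa_j(y)$ below is roughly the probability, judged at
stage $j$, that the state coded by $y$ misses the open set.

\begin{thr}
\label{thr:survive}
Let $0<\eta\leq1/10$ and let $L_0$ be large in terms of $M$ and $\eta$. Let
$(\mathcal F_j)$ be a filtration and let $\kappa_j:A^\Z\to[\eps_j,1]$ be
$\mathcal F_j$-measurable random functions such that, for all $j\geq0$,
\begin{enumerate}
\item[(a)] $\kappa_0\geq2^{-\eta/2}$;
\item[(b)] $\kappa_j$ and $\kappa_{j+1}$ depend only on the coordinates in
$(-L_j/2,L_j/2)$;
\item[(c)] $\kappa_j(y)-2\eps_j\leq\E[\kappa_{j+1}(y)\mid\mathcal F_j]\leq\kappa_j(y)$
for every $y$;
\item[(d)] given $\mathcal F_j$, the restrictions of $\kappa_{j+1}$ to the cylinders
$\{y:y[0,m_j)=w\}$, $w\in A^{m_j}$, are mutually independent.
\end{enumerate}
Then, with probability at least $1-2/L_0$, there is a subshift of entropy at least
$\log M-\eta$ that misses every cylinder on which $\kappa_j\equiv\eps_j$ for all
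large $j$.
\end{thr}

We first describe one stage of the construction. Fix $j$, write $L,m,\eps,\kappa$
for the quantities of stage $j$, and use primes for stage $j+1$. We condition on
$\mathcal F_j$, so that $\kappa$ is fixed and $\Pr$ and $\E$ refer to $\kappa'$.
Integration over $y$ is written $\mu(\cdot)$. Throughout, $L$ is large in terms of
$M$. We often use that $m'\leq16m=O(\log^2L)$, while $2^m$ exceeds any fixed power
of $L$.

The \emph{word at site $i$} of $y$ is $y[i,i+m)$. Put
$$\Gamma_T(y)=\prod_{i\in T}\frac1{\kappa(\sigma^iy)},\qquad
g_i(y)=\frac{\kappa'(\sigma^iy)}{\kappa(\sigma^iy)}.$$
Then $\Gamma_T\geq1$, it increases with $T$, and
$\eps'\leq g_i\leq\Gamma_{\{i\}}\leq1/\eps$. By (c) and (d), factors $g_i(y)$ with
distinct words are independent and have mean at most $1$. This gives the following
rule, which applies also when the factors come from several sequences.
\begin{quote}
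$(*)$\quad Mark some factors in a product of terms $g_i(y)$, so that the unmarked
ones have distinct words. The expectation of the product is at most the product of
$1/\kappa(\sigma^iy)$ over the marked factors.
\end{quote}

\begin{dff}
A probability measure $\mu$ on $A^\Z$ is \emph{good} at this stage, with exponent
$h$, if the following hold.
\begin{enumerate}
\item[(G1)] The blocks $Y_t=y[tL,(t+1)L)$ form a stationary Markov chain in which
$Y_0$ and $Y_2$ are independent.
\item[(G2)] Every value of $(Y_0,Y_1)$ in $A^{2L}$ has probability at least
$2^{-L^2}$.
\item[(G3)] $\mu\big([y_T=w]\,\Gamma_T\big)\leq L^{30r(T)}2^{-h|T|}$ for all finite
$T\subset\Z$ and $w\in A^T$.
\end{enumerate}
\end{dff}

By (G1), the parts of $y$ on the two sides of any whole block are independent. In
Lemmas \ref{lmm:repeat}--\ref{lmm:next}, $\mu$ is a good measure with
$0.9\log M\leq h\leq\log M$.

\subsection{Repeated Words}

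\begin{lmm}
\label{lmm:repeat}
Let $I$ be an interval of at most $L^6$ sites and let $R\subseteq A^m$ have at most
$L^{13}$ elements. Let $O=O(y)$ be the set of sites in $I$ whose word is in $R$ or
equals the word at another site of $I$. For finite $T$ and $w\in A^T$, put
$V=\bigcup_{i\in O}[i,i+m)\setminus T$. Then
$$\mu\big([y_T=w]\,2^{|V|/5}\,\Gamma_{T\cup O}\big)\leq2L^{110r(T)}2^{-h|T|}.$$
\end{lmm}

\begin{proof}
Let $r=r(T)$. For each $y$, choose a minimal family of windows $[i,i+m)$, $i\in O$,
that covers $V$. Each chosen window meets $V$, and no site is in three of them. A
chosen window that meets $T$ contains an endpoint of a component of $T$, so there
are at most $4r$ of these. The other chosen windows, say $u$ in number, lie in $V$.
Hence $|V|\geq um/2$ and $r(T\cup V)\leq r+u$.

The \emph{record} of $y$ lists each chosen window with a witness for its membership
in $O$: a word of $R$, or another site of $I$ with the same word. There are fewer
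than $L^{20}$ pairs of a window and a witness. So at most $L^{80r+20u}$ records
have a given $u$.

A record determines $V$. A witness site belongs to $O$, so its window lies in
$T\cup V$. Thus the record forces each coordinate in $V$ to equal a specified letter
or a different coordinate in $T\cup V$. Given $y_T=w$, every class of equal
coordinates whose value is still free has at least two members in $V$. At most
$M^{|V|/2}$ values of $y_V$ are therefore possible.

Now use $\Gamma_{T\cup O}\leq\Gamma_{T\cup V}$ and apply (G3) to $T\cup V$. Since
$M^{1/2}2^{1/5}2^{-h}\leq2^{-1/5}$, a record contributes at most
$$M^{|V|/2}\,2^{|V|/5}L^{30(r+u)}2^{-h(|T|+|V|)}\leq
L^{30(r+u)}2^{-h|T|}2^{-um/10}.$$
The total is at most $L^{110r}2^{-h|T|}\sum_{u\geq0}(L^{50}2^{-m/10})^u$, and the
series is at most $2$.
\end{proof}

\subsection{Patterns}

For a finite interval $I$, a set $T\subseteq I$ and $w\in A^T$, let
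$$Z(I,T,w)=\mu\Big([y_T=w]\,\Gamma_T\prod_{i\in I\setminus T}g_i\Big).$$

\begin{lmm}
\label{lmm:upper}
With probability at least $1-1/(2L)$, all such triples satisfy
$$Z(I,T,w)\leq4\cdot2^{|I|/L^4}L^{110r(T)}2^{-h|T|}.$$
\end{lmm}

\begin{proof}
Suppose first that $|I|\leq L^6$. Put $n=L^7$ and $b=2L^{110r(T)}2^{-h|T|}$. Write
$Z^n$ as an integral over independent $y^1,\dots,y^n\sim\mu$. Let $R_\ell$ be the
set of words of $y^1,\dots,y^{\ell-1}$ at sites of $I$, so $|R_\ell|\leq L^{13}$.
Let $O_\ell$ be the set of Lemma \ref{lmm:repeat} for $y^\ell$ and $R_\ell$. By
$(*)$,
$$\E Z^n\leq\int\prod_{\ell=1}^n[y^\ell_T=w]\,\Gamma_{T\cup O_\ell}(y^\ell)\,
d\mu^{\otimes n}\leq b^n.$$
For the second inequality, integrate $y^n,y^{n-1},\dots,y^1$ in that order and use
Lemma \ref{lmm:repeat} each time. So $\Pr(Z>2b)\leq2^{-L^7}$. Translation by $L$
does not change $Z$, and up to such translations there are at most $L^7(M+1)^{L^6}$
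triples. Hence, with the stated probability, $Z\leq2b$ whenever $|I|\leq L^6$.

Assume this event and let $I$ be longer. Divide it into pieces of length $L^6$
alternating with gaps of length $3L$, where the last part may be shorter. There are
$a\leq|I|/L^6$ gaps. Bound the factor of each site in a gap by $1/\eps$. By (b), the
coordinates on which different pieces depend are separated by at least $2L$ sites,
and so by a whole block. The integral therefore factors over the pieces. Deleting a
gap from $T$ removes at most $3L$ sites and adds at most one component. Thus
$$Z\leq2b\,\big(4L^{110}(M/\eps)^{3L}\big)^a\leq2b\,2^{aL^2}\leq2b\,2^{|I|/L^4}.
\qedhere$$
\end{proof}

\subsection{Mixing}

Partition $\Z$ into the segments $J_t=[2tL+L/2,\,2tL+5L/2)$, and put
$W_t=\prod_{i\in J_t}g_i$. By (b), $W_t$ is a function of
$(Y_{2t},Y_{2t+1},Y_{2t+2})$. Let the row vector $p$ be the law of $Y_0$, and let
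$\one$ be the column vector of ones. Define matrices indexed by $A^L$:
$$Q(a,b)=\mu\big(W_0\,[Y_2=b]\mid Y_0=a\big),\qquad
E(a,b)=\mu\big((W_0-1)[Y_2=b]\mid Y_0=a\big).$$
Since $Y_0$ and $Y_2$ are independent, $Q=\one p+E$.

\begin{lmm}
\label{lmm:signed}
With probability at least $1-1/(2L)$, for all $1\leq n\leq L^3$ and all $a,b$,
$$|pE^n\one|\leq L^{-5n}\quad\text{and}\quad|p(a)E^n(a,b)|\leq L^{-5n}.$$
\end{lmm}

\begin{proof}
Fix $n$, and let $I=J_0\cup\dots\cup J_{n-1}$ and $\Delta=\prod_{t=0}^{n-1}(W_t-1)$.
The Markov property gives $p(a)E^n(a,b)=\mu(\Delta\,[Y_0=a,\,Y_{2n}=b])$. So both
$\E(pE^n\one)^2$ and $\E\sum_{a,b}(p(a)E^n(a,b))^2$ are at most
$$\Theta=\iint\big|\E[\Delta(y)\Delta(\tilde y)]\big|\,d\mu(\tilde y)\,d\mu(y).$$
We show $\Theta\leq L^{-20n}$. The lemma then follows from Markov's inequality and
a sum over $n$.

Let $O$ be the set of Lemma \ref{lmm:repeat} for $y$ and the empty set of words.
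Let $\tilde O$ be that set for $\tilde y$ and the words of $y$ at sites of $I$. Call
$t\in[0,n)$ \emph{free} if $J_t\cap\tilde O=\emptyset$. A word of $\tilde y$ in a
free segment occurs at no other site of $I$ in $\tilde y$, and at no site of $I$ in
$y$. So the factors $W_t(\tilde y)-1$ with $t$ free are independent of one another
and of all remaining factors. By (c) and (d), each satisfies
$$|\E W_t(\tilde y)-1|\leq\sum_{i\in J_t}\frac{2\eps}{\kappa(\sigma^i\tilde y)}.$$
The remaining factors expand into at most $4^n$ signed products, to which $(*)$
applies. Hence
\begin{equation}
\label{eq:pair}
\big|\E[\Delta(y)\Delta(\tilde y)]\big|\leq
4^n\,\Gamma_O(y)\,\Gamma_{\tilde O}(\tilde y)
\prod_{t\text{ free}}\ \sum_{i\in J_t}\frac{2\eps}{\kappa(\sigma^i\tilde y)}.
\end{equation}

Fix $y$ and expand the last product. A term is indexed by a set $S\subseteq I$ with
at most one site in each segment, and there are $(2L+1)^n$ such sets. Let $s=|S|$.
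The term for $S$, multiplied by $\Gamma_{\tilde O}$, equals
$(2\eps)^s\Gamma_{S\cup\tilde O}(\tilde y)$. It is present only if $\tilde O$ meets
all $n-s$ segments that $S$ misses. At least half of these segments have indices of
the same parity, and windows that start in them are disjoint. So with $T=S$, the set
$V$ of Lemma \ref{lmm:repeat} has $|V|\geq m(n-s)/2-s$. Apply that lemma to each of
the $M^s$ values of $\tilde y_S$. The integral of the term over $\tilde y$ is at most
$$(2\eps)^sM^s\cdot2L^{110s}\cdot2^{s/5-m(n-s)/10}\leq
2\big(4ML^{110}2^{-m/10}\big)^n.$$
Lemma \ref{lmm:repeat} with $T=\emptyset$ gives $\mu(\Gamma_O)\leq2$. By
\eqref{eq:pair},
$$\Theta\leq4\big(16M(2L+1)L^{110}2^{-m/10}\big)^n\leq L^{-20n}.\qedhere$$
\end{proof}

From now on, put
$$k=L^3/2,\qquad G=Q^k,\qquad u=pG,\qquad v=G\one,\qquad z=pG^2\one.$$

\begin{lmm}
\label{lmm:mix}
On the event of Lemma \ref{lmm:signed}, $1/2\leq z\leq2$, and for all $a,b$,
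$$\frac1{32}\leq\frac{G(a,b)}{v(a)u(b)}\leq32.$$
\end{lmm}

\begin{proof}
Let $\|\cdot\|$ be the largest absolute row sum, $B=2^{2L^2}$, $\gamma=4L^{-5}$, and
$e_n=pE^n\one$. By (G2), $\|E^n\|\leq BL^{-5n}$ for $n\leq L^3$. Since
$B\leq2^{L^3}$, submultiplicativity gives $\|E^n\|\leq B(\gamma/2)^n$ for all $n$.
Using this for $n>L^3$ and Lemma \ref{lmm:signed} for $n\leq L^3$, we get
$|e_n|\leq\gamma^n$ for all $n$.

Expand $pQ^n\one=p(\one p+E)^n\one$. A term with $s$ copies of $E$ is a product of
numbers $e_i$ whose indices add up to $s$. Therefore
\begin{equation}
\label{eq:mass}
|pQ^n\one-1|\leq(1+\gamma)^n-1\leq1/2\qquad(n\leq L^3).
\end{equation}
This proves the claim about $z$.

The series $H(x)=\sum x^nE^n$ and $e(x)=\sum e_nx^n$ are holomorphic near the disc
$|x|\leq3$, where $\|H(x)\|\leq2B$ and $|xe(x)-x|\leq1/2$. For small $x$, the formula
for the inverse of a rank one perturbation gives
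$$\sum_{n\geq0}x^nQ^n=H(x)+\frac{x\,H(x)\one\,pH(x)}{1-xe(x)}.$$
By Rouch\'e's theorem, $1-xe(x)$ has exactly one zero in $|x|<3$, counted with
multiplicity. This zero is real and is not $0$. On $|x|=3$ we have
$|1-xe(x)|\geq1$. Extract the coefficient of $x^k$ and move the contour to $|x|=3$.
The residue gives a real matrix $G_0$ of rank at most one with
$$|G(a,b)-G_0(a,b)|\leq14B^23^{-k}.$$

On the other hand, $Q(a,b)\geq p(b)(\eps')^{2L}\geq1/B$. Using this for the first
and last factors of $Q^k$, and then \eqref{eq:mass}, we get
$G(a,b)\geq B^{-2}pQ^{k-2}\one\geq B^{-2}/2$. As $k=L^3/2$, the error above is far
smaller than this. So $G_0$ is positive and within a factor $2$ of $G$ in every
entry. For a positive matrix of rank one,
$G_0(a,b)\cdot pG_0\one=(G_0\one)(a)\,(pG_0)(b)$. The same identity then holds for
$G$ up to a factor $16$, and \eqref{eq:mass} with $n=k$ completes the proof.
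\end{proof}

\subsection{The Induction}

\begin{lmm}
\label{lmm:next}
On the events of Lemmas \ref{lmm:upper} and \ref{lmm:signed}, there is a measure
$\mu'$ that is good at the next stage with exponent $h-7/L^4$.
\end{lmm}

\begin{proof}
Note that $L'=2kL$. Under $\mu'$, let the blocks $Y_{2kt}$, $t\in\Z$, be independent
with law $u(a)v(a)/z$. Given these, fill the stretches between them independently.
Between $Y_0=a$ and $Y_{2k}=b$, give the values $(b_1,\dots,b_{2k-1})$ the
probability
$$\frac{\mu\big(W_0\cdots W_{k-1}\,[Y_1=b_1,\dots,Y_{2k-1}=b_{2k-1},\,Y_{2k}=b]
\mid Y_0=a\big)}{G(a,b)},$$
and use the same rule in every stretch. The new blocks
$Y'_t=(Y_{2kt},\dots,Y_{2k(t+1)-1})$ are stationary. Given $(Y'_s)_{s\leq t}$, the
law of $Y_{2k(t+1)}$ depends only on $Y'_t$, and given $Y_{2k(t+1)}$ the future is
independent of the past. So they form a Markov chain. The blocks $Y'_0$ and $Y'_2$
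are made from disjoint sets of independent choices. This proves (G1).

Let $\ell\geq1$ and let $C$ be a cylinder that fixes $Y_0,\dots,Y_{2k\ell}$, with
$Y_{2kt}=a_t$. Integrating $W_{-k}\cdots W_{-1}$ over the past produces $u(a_0)$.
Integrating $W_{k\ell}\cdots W_{k\ell+k-1}$ over the future produces $v(a_\ell)$. So
the definition of $\mu'$ gives
\begin{equation}
\label{eq:compare}
\frac{\mu'(C)}{\mu\big([y\in C]\,W_{-k}\cdots W_{k\ell+k-1}\big)}
=z^{-\ell-1}\prod_{t=0}^{\ell-1}\frac{v(a_t)u(a_{t+1})}{G(a_t,a_{t+1})}
\in\big[64^{-\ell-1},64^{\ell+1}\big],
\end{equation}
by Lemma \ref{lmm:mix}. For $\ell=2$ we have $\mu(C)\geq2^{-4kL^2}$ by (G2). Hence
$\mu'(C)\geq64^{-3}\,2^{-2L^5}(\eps')^{4L^4}\geq2^{-L^8}$, which gives (G2) for
$\mu'$.

For (G3), let $\Gamma'_T$ be defined from $\kappa'$. Call a new block occupied if it
has a site within $L/2$ of $T$. Different maximal runs of occupied blocks are
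independent under $\mu'$, and each component of $T$ belongs to one run. Both sides
of (G3) thus factor over the runs. So assume there is a single run
$Y'_0,\dots,Y'_{\ell-1}$. Then $r=r(T)\geq1$ and $\ell\leq|T|/L^4+3r$.

The weights in \eqref{eq:compare} multiply to $\prod_{i\in I}g_i$, for an interval
$I\supseteq T$ of length $(\ell+2)L^4$. Also $\Gamma'_T\prod_{i\in T}g_i=\Gamma_T$.
By \eqref{eq:compare} and Lemma \ref{lmm:upper},
\begin{align*}
\mu'\big([y_T=w]\,\Gamma'_T\big)&\leq64^{\ell+1}Z(I,T,w)
\leq2^{7\ell+10}L^{110r}2^{-h|T|}\\
&\leq(2^{31}L^{110})^r\,2^{-(h-7/L^4)|T|}.
\end{align*}
Finally $2^{31}L^{110}\leq L^{120}=(L')^{30}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thr:survive}]
By (a), the uniform product measure $\mu_0$ is good at stage $0$ with exponent
$\log M-\eta/2$. Apply Lemma \ref{lmm:next} repeatedly. Its construction is explicit,
so $\mu_j$ is $\mathcal F_j$-measurable. The total loss in the exponent is
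$\sum7/L_j^4<\eta/2$, so the exponents stay above $\log M-\eta\geq0.9\log M$. The
probability that some stage fails is at most $\sum1/L_j\leq2/L_0$.

Suppose no stage fails. The average $\nu_j$ of the first $L_j$ shifts of $\mu_j$ is
shift invariant. By (G3), it gives every word of length $n$ probability at most
$L_j^{30}2^{-(\log M-\eta)n}$. So its entropy is at least $\log M-\eta$. Entropy is
upper semicontinuous on the invariant measures of $A^\Z$, so a weak limit point
$\nu$ of the $\nu_j$ obeys the same bound. By (G3) for single sites,
$\nu_j(1/\kappa_j)\leq ML_j^{30}$. If $\kappa_j\equiv\eps_j$ on a cylinder $C$ for
all large $j$, then $\nu_j(C)\leq ML_j^{30}\eps_j\to0$, and $\nu(C)=0$. The support
of $\nu$ is the required subshift.
\end{proof}

\section{Dynamics over Infinite Strings}
\label{sec:cantor}

Let $\omega(x)$, for finite binary strings $x$, be independent fair bits. Put
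$\Phi_\omega(\alpha)_n=\alpha_n\oplus\omega(\alpha[0,n))$. This is an isometry of
$\IS$ that preserves $\lambda$, and it also permutes the strings of each length. For
$y\in\Sigma^\Z$ let $\pi y=y_0y_1\dots$, and for open $U\subseteq\IS$ let
$$X_\omega(U)=\{y\in\Sigma^\Z:\Phi_\omega\pi\sigma^iy\notin U\text{ for all }i\in\Z\}.$$

\begin{thr}
\label{thr:cantor}
Let $0<q<1$ and let the integer $c$ be large in terms of $q$. For every open
$U\subseteq\IS$ with $\lambda(U)\leq2^{-c}$, we have $h(X_\omega(U))\geq q$ with
probability at least $1-1/c$.
\end{thr}

\begin{proof}
Take $A=\Sigma$, $\eta=\min\{1-q,1/10\}$ and $L_0=2c$. Let $\mathcal F_j$ be generated
by the bits $\omega(x)$ with $|x|<m_j$. Put
$$\rho_j(y)=\Pr(\Phi_\omega\pi y\notin U\mid\mathcal F_j),\qquad
\kappa_j=(1-\eps_0)\rho_j+\eps_j.$$
The number $\rho_j(y)$ is the proportion of extensions of the string
$\Phi_\omega(y[0,m_j))$ that lie outside $U$. This gives (b). It also gives
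$\rho_0\geq1-2^{m_0-c}$, and so (a). Condition (c) holds because $\rho_j(y)$ is a
martingale. Given $\mathcal F_j$, the values of $\rho_{j+1}$ on the cylinder
$y[0,m_j)=w$ depend only on the bits $\omega(x)$ with $x$ extending $w$. This gives
(d).

If $\Phi_\omega\pi y\in U$, then some prefix of $\Phi_\omega\pi y$ has all its
extensions in $U$. So $\kappa_j\equiv\eps_j$ on a fixed cylinder around $y$ for all
large $j$. The subshift of Theorem \ref{thr:survive} therefore lies in $X_\omega(U)$.
\end{proof}

\begin{cor}
\label{cor:cantor}
Let $\omega$ be Martin-L\"of random and $\delta=\Phi_\omega\sigma\Phi_\omega^{-1}$.
For every $q<1$ there is a compact $\delta$-invariant set of entropy at least $q$ on
which $\D$ is bounded. The outlier-free states of $\delta$ have Hausdorff dimension
$1$.
\end{cor}

\begin{proof}
We may assume $q$ is positive and rational. By compactness, the words that do not
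occur in $X_\omega(U_c)$ can be enumerated from $\omega$ and $c$. Entropy is the
infimum over $n$ of $\frac1n\log(\text{number of words of length }n)$. So the sets
$\{\omega:h(X_\omega(U_c))<q\}$ are effectively open, uniformly in $c$. They have
measure at most $1/c$ for large $c$, so a random $\omega$ lies outside one of them.
For that $c$, the set $\Phi_\omega\pi X_\omega(U_c)$ is as required. The Hausdorff
dimension of a one-sided binary subshift equals its entropy \cite{Fur67}. The last
claim follows, because $\Phi_\omega$ is an isometry and only countably many states
have finite orbits.
\end{proof}

In particular, for random $\omega$ there are $c$ and an aperiodic sequence all of
whose substrings $x$ satisfy $\K(\Phi_\omega(x))\geq|x|-c$. This is Levin's lemma at
rate $1$, after a random relabeling of strings.

\section{Smooth Dynamics}
\label{sec:smooth}

\begin{dff}
\label{def:horseshoe}
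Let $f$ be a Lipschitz map of a compact set $\Omega\subseteq\TT^d$ into itself. A
\emph{horseshoe} for $f$ is an irreducible two-sided shift of finite type $X$ with
$h(X)>0$, together with a H\"older map $\pi:X\to\Omega$, such that $f\pi=\pi\sigma$
and $\pi x\neq\pi\tilde x$ whenever $x_0\neq\tilde x_0$. Its entropy is $h(X)$.
\end{dff}

H\"older means that the images of sequences that agree on $(-n,n)$ are
exponentially close in $n$. The map $\pi$ may ignore the negative coordinates, so
$f$ need not be invertible. For the doubling map of the circle, binary expansions
with no long run of equal digits give horseshoes of entropy close to $1$. By Katok's
theorem \cite[Supplement S.5]{KH95}, a $C^2$ diffeomorphism of $\TT^2$ with positive
topological entropy has horseshoes of entropy arbitrarily close to its own.

\subsection{Random Coordinates}

Fix computable smooth vector fields $V_1,\dots,V_d$ on $\R^d$, supported in
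$(-3,3)^d$, with $V_i$ equal to the $i$th unit vector on $[-2,2]^d$. When $d\geq2$,
take them divergence free. For example, use the Hamiltonian field, in a coordinate
plane, of a coordinate function multiplied by a cutoff.

For each level $s\geq3$ and each $v\in(2^{-s}\Z/\Z)^d$, let $\xi_{s,v}$ be uniform in
$[-1,1]^d$. These coefficients are independent, and are read computably from a
sequence $\omega$ of fair bits. Let $\varphi_{s,v}$ be the time-one map of the field
$$x\mapsto2^{-s^2}\sum_{i=1}^d(\xi_{s,v})_i\,V_i\big(2^s(x-v)\big)$$
on $\TT^d$. Apply these maps one after another, in order of level and
lexicographically within a level. For every $n$,
$\|\varphi_{s,v}^{\pm1}-\mathrm{id}\|_{C^n}=O_n(2^{ns-s^2})$, which is summable over
all $(s,v)$. So the compositions converge to a $C^\infty$ diffeomorphism
$\Phi_\omega$, which is computable from $\omega$ and preserves $\lambda$ when
$d\geq2$. Every composition of consecutive maps in the list is bi-Lipschitz, with a
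constant independent of $\omega$.

Write $\Phi_\omega=\Phi_{>s}\circ\Phi_{\leq s}$, splitting the list after level $s$.
Below, $C$ denotes constants that depend only on the fields and on the fixed
symbolic coding.

\begin{lmm}
\label{lmm:coords}
Let $s$ be large and $U\subseteq\TT^d$ open. The point $\Phi_{>s}(x)$ is within
$2^{-s-3}$ of $x$, and it depends only on the coefficients $\xi_{t,v}$ with $t>s$ and
$|v-x|\leq2^{1-s}$. The function $\psi_s(x)=\Pr(\Phi_{>s}(x)\in U)$ is at most
$C2^{d(s+1)^2}\lambda(U)$ and has Lipschitz constant at most $C2^{(s+1)^2}$.
\end{lmm}

\begin{proof}
The maps of level above $s$ move a point a total distance of at most
$\sum_{t>s}C2^{dt-t^2}\leq2^{-s-3}$. The map $\varphi_{t,v}$ is supported within
$3\cdot2^{-t}$ of $v$. This proves the first two claims.

Choose a grid point $v$ of level $s+1$ with $|v-x|\leq2^{-s-2}$, and condition on all
coefficients other than $\xi=\xi_{s+1,v}$. Let $|\tilde x-x|\leq2^{-s-3}$. When
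$\varphi_{s+1,v}$ is reached, the images of $x$ and $\tilde x$ are within $2^{-s-1}$
of $v$ and within $C|x-\tilde x|$ of each other. That map translates both by
$2^{-(s+1)^2}\xi$. Each image is then uniform on a cube of side $2^{1-(s+1)^2}$. The
two laws differ in total variation by at most $C2^{(s+1)^2}|x-\tilde x|$. The rest of
the list is one fixed bi-Lipschitz map, under which the preimage of $U$ has measure
at most $C\lambda(U)$. Both bounds follow.
\end{proof}

\subsection{Outlier-Free Orbits}

For a horseshoe $(X,\pi)$ and open $U\subseteq\TT^d$, let
$$X_\omega(U)=\{x\in X:\Phi_\omega\pi\sigma^ix\notin U\text{ for all }i\in\Z\}.$$

\begin{thr}
\label{thr:smooth}
Let $(X,\pi)$ be a horseshoe, let $0<q<h(X)$, and let the integer $c$ be large in
terms of these. For every open $U\subseteq\TT^d$ with $\lambda(U)\leq2^{-c}$, we have
$h(X_\omega(U))\geq q$ with probability at least $1-1/c$.
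\end{thr}

\begin{proof}
We first pass to a full shift. Krieger's embedding theorem \cite[Theorem
10.1.1]{LM95} states that one irreducible shift of finite type embeds in another if it
has strictly smaller entropy and, for each $n$, no more points of least period $n$.
Fix $q<q_1<h(X)$. Let $N$ be a large multiple of the period of $X$, and let $A$ have
$M=\lceil2^{q_1N}\rceil$ letters. Consider the tower $A^\Z\times\{0,\dots,N-1\}$, in
which $(y,r)$ goes to $(y,r+1)$ and $(y,N-1)$ goes to $(\sigma y,0)$. It is an
irreducible shift of finite type with entropy $(\log M)/N<h(X)$. It has at most
$NM^n$ points of least period $nN$, and no other periodic points. For $X$ the number
of points of least period $nN$ is at least a constant times $2^{nNh(X)}$. So for large
$N$ there is an embedding $\iota$ of the tower in $X$. We also take $N$ so large that
$(\log M-1/10)/N\geq q$.

By compactness, points $\pi x,\pi\tilde x$ with $x_0\neq\tilde x_0$ are at least a
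fixed distance apart. Since $f$ is Lipschitz, $|\pi x-\pi\tilde x|<2^{-Cn}$ implies
that $x$ and $\tilde x$ agree on $[0,n]$, for $n\geq1$. Both $\iota$ and its inverse
are sliding block codes. So for a suitable fixed $n_0$, the points
$x_r(y)=\pi\iota(\sigma^{-n_0}y,r)$, $0\leq r<N$, satisfy for all $n\geq1$
\begin{align}
\label{eq:apart}
|x_r(y)-x_{\tilde r}(\tilde y)|&\geq2^{-Cn}
&&\text{if }r\neq\tilde r\text{ or }y[0,n)\neq\tilde y[0,n),\\
\label{eq:close}
|x_r(y)-x_r(\tilde y)|&\leq C2^{-n/C}
&&\text{if }y\text{ and }\tilde y\text{ agree on }(-n,n).
\end{align}
Call $y$ \emph{safe} if $\Phi_\omega x_r(y)\notin U$ for all $r$. If $Y$ is a subshift
of safe sequences, then $\iota$ maps the tower over $Y$ into $X_\omega(U)$. So it
suffices to find such a $Y$ with $h(Y)\geq\log M-1/10$.

We apply Theorem \ref{thr:survive} with $\eta=1/10$ and $L_0=2c$. Let $s_j=C_1m_j$,
for an integer constant $C_1$. By \eqref{eq:apart} and the uniform bi-Lipschitz bound,
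we can choose $C_1$ so that
\begin{equation}
\label{eq:sep}
|\Phi_{\leq s_j}x_r(y)-\Phi_{\leq s_j}x_{\tilde r}(\tilde y)|>2^{2-s_j}
\quad\text{if }r\neq\tilde r\text{ or }y[0,m_j)\neq\tilde y[0,m_j).
\end{equation}
Let $\mathcal F_j$ be generated by the coefficients of level at most $s_j$, and let
$\rho_j(y)=\Pr(y\text{ is safe}\mid\mathcal F_j)$. By Lemma \ref{lmm:coords}, points
separated as in \eqref{eq:sep} are moved by disjoint sets of later coefficients. Hence
$$\rho_j(y)=\prod_{r=0}^{N-1}\big(1-\psi_{s_j}(\Phi_{\leq s_j}x_r(y))\big).$$
Let $y^{(j)}$ be $y$ with all coordinates outside $(-m_j^3,m_j^3)$ replaced by a fixed
letter. By \eqref{eq:close} and Lemma \ref{lmm:coords}, if $c$ is large then for every
$j$,
\begin{equation}
\label{eq:round}
|\rho_j(y^{(j)})-\rho_j(y)|\leq2^{Cm_j^2-m_j^3/C}\leq\eps_j/2.
\end{equation}
Define $\kappa_j(y)=(1-\eps_0)\rho_j(y^{(j)})+\eps_j$, which lies in $[\eps_j,1]$.

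Lemma \ref{lmm:coords} gives $\rho_0\geq1-2^{Cm_0^2-c}$. As $m_0=O(\log^2c)$, condition
(a) holds. Condition (b) holds because $m_{j+1}^3\leq L_j/2$.

For (c), inequality \eqref{eq:round} shows that $\kappa_j(y)-(1-\eps_0)\rho_j(y)$ lies
in $[\eps_j/2,3\eps_j/2]$ for every $j$. Since $\rho_j(y)$ is a martingale and
$3\eps_{j+1}\leq\eps_j$, condition (c) follows.

For (d), condition on $\mathcal F_j$. By \eqref{eq:sep} and Lemma \ref{lmm:coords},
there are disjoint sets $\Xi_w$ of later coefficients, for $w\in A^{m_j}$, such that
$\Xi_w$ decides the safety of every sequence in the cylinder $y[0,m_j)=w$. On that
cylinder, $\rho_{j+1}$ is a function of the members of $\Xi_w$ of level at most
$s_{j+1}$. The sequences $y$ and $y^{(j+1)}$ lie in the same cylinder, so (d) holds.

Finally, suppose $y$ is not safe, with $\Phi_\omega x_r(y)\in U$. For all $\tilde y$ in
some cylinder around $y$, the point $\Phi_\omega x_r(\tilde y)$ is at least a fixed
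distance from the complement of $U$. By the displacement bound of Lemma
\ref{lmm:coords}, $\rho_j$ vanishes on this cylinder for all large $j$. So
$\kappa_j\equiv\eps_j$ there for all large $j$. The subshift of Theorem
\ref{thr:survive} thus consists of safe sequences.
\end{proof}

\begin{cor}[Outlier-Free Orbits]
\label{cor:smooth}
Let $(X,\pi)$ be a horseshoe for $f$, and let $\delta=\Phi_\omega f\Phi_\omega^{-1}$.
For almost every $\omega$ and every $q<h(X)$, there is a compact $\delta$-invariant set
of entropy at least $q$ on which $\D$ is bounded. If $\pi$ is computable, this holds
for every Martin-L\"of random $\omega$.
\end{cor}

\begin{proof}
For rational $q$, Theorem \ref{thr:smooth} shows that almost surely
$h(X_\omega(U_c))\geq q$ for some $c$. The set $\Phi_\omega\pi X_\omega(U_c)$ is
compact and invariant, and $\D\leq c$ on it. Distinct words of length $n$ give orbit
segments that are separated by a fixed distance, so its entropy is at least $q$. For
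computable $\pi$, the Martin-L\"of test in the proof of Corollary \ref{cor:cantor}
applies unchanged.
\end{proof}

Every null set lies in open sets of measure at most $2^{-c}$, so the same argument
gives the following.

\begin{cor}[Null Sets]
\label{cor:null}
Let $(X,\pi)$ be a horseshoe for $f$ and let $S\subset\TT^d$ be a null set. For almost
every $\omega$, the map $\Phi_\omega f\Phi_\omega^{-1}$ has compact invariant sets that
miss $S$ and have entropy arbitrarily close to $h(X)$.
\end{cor}

The change of coordinates cannot be dropped. If $f$ preserves $\lambda$ and is ergodic,
then the points with nondense orbits form a null set that contains every proper compact
invariant set.

\begin{cor}[Anosov Maps]
\label{cor:cat}
Let $f$ be a hyperbolic automorphism of $\TT^2$. For almost every $\omega$, the
outlier-free states of the $C^\infty$ area-preserving Anosov diffeomorphism
$\Phi_\omega f\Phi_\omega^{-1}$ have Hausdorff dimension $2$.
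\end{cor}

\begin{proof}
Let $h$ be the topological entropy of $f$. Every ergodic measure of the conjugated map
has Lyapunov exponents $\pm h$. Let $0<q<h$. By Katok's theorem, Corollary
\ref{cor:smooth} and the variational principle, there is an ergodic measure of entropy
at least $q$ with $\D$ bounded on its support. Almost all of its points have infinite
orbits. Young's formula \cite{You82} says that the dimension of such a measure is its
entropy times $1/h+1/h$. So the outlier-free states have dimension at least $2q/h$.
\end{proof}

\section{Quadratic Dynamics}
\label{sec:quad}

The maps above depend on infinitely many parameters. We now give an example with two
complex parameters. It uses a cascade of satellite bifurcations, the device by which
Douady and Hubbard obtained Julia sets that are not locally connected (see
\cite{Sor00}). The next lemma is a standard part of that construction, and we include
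a proof. Write $P_a(z)=z^2+a$. Call a cycle \emph{resonant} if its multiplier is a root
of unity other than $1$.

\begin{lmm}
\label{lmm:sat}
Let $z_0$ lie on a resonant cycle of $P_{a_0}$ of period $n$, whose multiplier has order
$q$. There are pairs $(a,z)$ arbitrarily close to $(a_0,z_0)$ such that $z$ lies on a
resonant cycle of $P_a$ whose period exceeds $n$ and divides $nq$.
\end{lmm}

\begin{proof}
Only finitely many $a$ have the property that $P_a^{nq}$ has a fixed point with
derivative $1$. Indeed, these $a$ are the roots of the discriminant of $P_a^{nq}(z)-z$.
This polynomial in $a$ is not zero, since all cycles repel when $|a|$ is large.

The point $z_0$ is a simple fixed point of $P_{a_0}^n$. It continues to a holomorphic
function $z(a)$, the only fixed point of $P_a^n$ near $z_0$. The function
$$F(a,z)=\frac{P_a^{nq}(z)-z}{z-z(a)}$$
is holomorphic near $(a_0,z_0)$. The value $F(a,z(a))=(P_a^{nq})'(z(a))-1$ vanishes at
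$a_0$ and at no other nearby $a$. The zero set of $F$ contains a nonconstant holomorphic
disc $\zeta\mapsto(a_\zeta,z_\zeta)$ centered at $(a_0,z_0)$. The zeros of
$F(a_0,\cdot)$ are isolated, so $a_\zeta$ is not constant. For small $\zeta\neq0$ we
then have $a_\zeta\neq a_0$, and hence $z_\zeta\neq z(a_\zeta)$. So $z_\zeta$ is fixed
by $P_{a_\zeta}^{nq}$ but not by $P_{a_\zeta}^n$. By continuity it is not fixed by
$P_{a_\zeta}^i$ for $0<i<n$.

The function $\zeta\mapsto(P_{a_\zeta}^{nq})'(z_\zeta)$ equals $1$ at $0$, and it is not
constant by the first paragraph. By the open mapping theorem, it equals a root of unity
other than $1$ at arbitrarily small $\zeta$. This value is a power of the multiplier of
the cycle of $z_\zeta$, so that cycle is resonant.
\end{proof}

\begin{thr}
\label{thr:quad}
Every measurable $S\subseteq\CC$ of positive area contains an infinite forward orbit of
a monic quadratic polynomial.
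\end{thr}

\begin{proof}
We may assume $S$ is compact. Say that a tuple $(w_1,\dots,w_n)$ \emph{fits} if
$\bigcap_i(S-w_i)$ has positive area. Translation is continuous in $L^1$, so for each
$n$ this is an open condition. Repeating an entry does not affect it.

The map $P_{-3/4}$ has the fixed point $-1/2$, with multiplier $-1$, and a single point
fits. Suppose $z_j$ lies on a resonant cycle of $P_{a_j}$, of period $n_j$, that fits.
Let $q$ be the order of its multiplier. The tuple of the first $n_jq$ iterates of $z_j$
fits, and so does the corresponding tuple for every nearby pair $(a,z)$. By Lemma
\ref{lmm:sat}, there is $(a_{j+1},z_{j+1})$, as close to $(a_j,z_j)$ as we wish, with a
resonant cycle of period $n_{j+1}>n_j$ that fits.

We can therefore choose these pairs as the centers of nested closed balls in $\CC^2$,
with radii tending to $0$, such that the first $n_j$ iterates are distinct throughout the
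$j$th ball. For the limit $(a,z)$, the orbit of $z$ under $P_a$ is infinite. Choose $t_j$
that translates the $j$th cycle into $S$. The $t_j$ are bounded, so a subsequence
converges to some $t$. For each $i$, along this subsequence,
$$P_a^i(z)+t=\lim_j\big(P_{a_j}^i(z_j)+t_j\big)\in S.$$
These points form the orbit of $z+t$ under $w\mapsto(w-t)^2+a+t$.
\end{proof}

\begin{cor}
\label{cor:quad}
Identify the open unit square in $\CC$ with a subset of $\TT^2$. Some quadratic polynomial
has an infinite orbit in this square on which $\D\leq1$.
\end{cor}

\begin{proof}
The set $[1/8,7/8]^2\setminus U_1$ has area at least $9/16-1/2>0$.
\end{proof}

\section{Independence Postulate}
\label{sec:ip}

Let $\I(\alpha:\beta)$ be Levin's mutual information between sequences \cite{Lev74}. The
Independence Postulate implies that $\I(\beta:\ch)$ is finite for every sequence $\beta$
found in the physical world. Say that a map has \emph{finite information} if it is
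computable from such a $\beta$. We use two conservation laws \cite{Lev74,Ver21}, in the
form given in \cite[Theorem 3]{Eps22b}. For a sequence $\omega$ of fair bits,
$\E\,2^{\I(\omega:\ch)}$ is finite. And applying a computable function raises
$\I(\,\cdot:\ch)$ by at most a constant.

\begin{cor}
There is a $C^\infty$ area-preserving Anosov diffeomorphism of $\TT^2$, with finite
information, whose outlier-free states have Hausdorff dimension $2$. There is a continuous
mixing map $\delta$ of $(\IS,\lambda)$, with finite information, whose outlier-free states
have Hausdorff dimension $1$.
\end{cor}

\begin{proof}
Almost every $\omega$ has $\I(\omega:\ch)<\infty$. The maps of Corollaries \ref{cor:cat}
and \ref{cor:cantor} are computable from $\omega$.
\end{proof}

By the second conservation law, the system $(\lambda,\delta)$ meets the information
hypothesis of \cite[Theorem 4]{Eps22b}. The proof of that theorem shows that an
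outlier-free state, taken together with $\delta$, has infinite information about $\ch$. So
the postulate excludes the states we have found, and our results do not conflict with it.
They show where it is needed. Applied to the law of motion alone, it leaves outlier-free
states of full dimension, even when the law is smooth, reversible and mixing. To conclude
that an individual orbit has outliers, one needs an assumption about its starting state as
well. Corollary \ref{cor:quad} shows that requiring a polynomial law is no substitute for
such assumptions.

\section{Discussion}

Our results concern deficiency with respect to the uniform measure, and Theorem
\ref{thr:smooth} concerns one explicit distribution on smooth maps. Its proof needs
independent perturbations in disjoint small regions, which real analytic maps do not allow.
We do not know whether it holds for a random analytic change of coordinates. The simplest
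open case is the family $x\mapsto2x+a$ on the circle: does some, or almost every, $a$ admit
an outlier-free state? Theorem \ref{thr:quad} does not decide this, since it relies on
neutral cycles and gives no lower bound on entropy. Another question is the rate at which
the entropy of $X_\omega(U_c)$ approaches its limit as $c$ grows. That rate measures how
much entropy an orbit must give up to keep its deficiency below $c$.

\end{document}
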